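# The worst-case complexity of residual-safeguarded Anderson acceleration for nonexpansive fixed point problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bian and Li recently globalized Anderson acceleration (AA) by a nonmonotone residual test and proved that the residuals tend to zero for nonexpansive mappings. We ask how many iterations this takes and whether the iterates converge. We show that the number of iterations needed to reduce the residual by a factor $\epsilon$ has no bound in terms of $\epsilon$ and the initial distance, even for smooth convex minimization in $\mathbb R^3$. If the $\ell^1$-norms of the Anderson coefficients are bounded by a constant $M>3$, the worst-case number under their class-agnostic rule is $\exp(\Theta(1/\epsilon))$ for every memory size. Moreover, the iterates can escape to infinity while every step is accepted. For memory one and a monotone test with reduction factor $\gamma$, we determine the exact complexity exponent. It equals $p=\max\{1,\log(1-\gamma)/\log\gamma\}$ for smooth convex minimization and $2p$ for nonexpansive mappings. The iterates of this method always converge if $\gamma<1/2$ and can diverge if $\gamma>1/2$.

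**Keywords:** Anderson acceleration, residual safeguard, nonexpansive mapping, iteration complexity, divergence.

**Mathematics Subject Classification (2020):** 65H10, 65B05, 65K10, 47H09.

## 1 Introduction

We study the problem
$$\text{find } u\in\mathbb R^n \text{ with } u=G(u),$$
where $G$ is nonexpansive in the Euclidean norm and its fixed point set $\operatorname{Fix}G$ is nonempty. Write $F(u)=G(u)-u$, $G_k=G(u_k)$, $F_k=F(u_k)$ and $r_k=\|F_k\|$. The Krasnosel'skiĭ–Mann (KM) iteration $u_{k+1}=u_k+\lambda F_k$, $\lambda\in(0,1)$, converges to a fixed point. It reaches $r_k\le\epsilon r_0$ in $O(\epsilon^{-2})$ iterations, and in $O(\epsilon^{-1})$ iterations when $G$ is a gradient step for a convex function.

Anderson acceleration [1] uses the last $m_k+1$ iterates to form
$$u_{\rm AA}^{k+1}=\sum_{j=k-m_k}^{k}\alpha_j^kG_j,\qquad \alpha^k\in\operatorname*{argmin}_{\sum_j\alpha_j=1}\Big\|\sum_{j=k-m_k}^{k}\alpha_jF_j\Big\|. \tag{1.1}$$
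Pure AA($m$) takes $m_k=\min\{m,k\}$ and $u_{k+1}=u_{\rm AA}^{k+1}$. Its local theory for contractions commonly assumes bounded coefficients [4, 16]. Globally it can fail. Mai and Johansson [10] exhibited a cycle for $m=1$. Quartz, Liu and De Sterck [12] found the sharp Lipschitz threshold for AA(1), together with contractions on which AA($m$), $m\ge2$, diverges. In these examples the residuals do not tend to zero, so a residual test detects the failure.

Safeguarded methods have two kinds of guarantees. Themelis and Patrinos [15], Zhang et al. [17] and Fu et al. [5] proved convergence of the iterates for methods whose accelerated steps satisfy $\|u_{k+1}-u_k\|\le Cr_k$. Ouyang et al. [11] and Bian and Li [3] proved $r_k\to0$ from a nonmonotone residual test. The method GlobAA($m$) of [3] is notable because it leaves (1.1) unchanged. Garstka et al. [6] discussed the monotone test $\|F(u_{\rm AA}^{k+1})\|\le\gamma r_k$ and combined a relaxed version with a cap on the coefficients. Jia et al. [9] showed that the history alone cannot certify the residual of a candidate, and remarked that the monotone test carries no rate certificate. To our knowledge, the worst-case complexity of (1.1) under either test has not been determined, and convergence of the iterates has been left undecided.

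This paper addresses both questions. Let $\sigma=1$ for convex gradient steps and $\sigma=2$ for nonexpansive mappings, so that KM needs $O(\epsilon^{-\sigma})$ iterations. Let MonoAA($m$) denote GlobAA($m$) with the monotone test. The complexity results are as follows.

| Method | Coefficients | Worst-case iterations | Theorem |
|---|---|---|---|
| GlobAA($m$), $m\ge1$; MonoAA($m$), $m\ge2$ | unrestricted | no bound | 3.1 |
| GlobAA($m$), class-agnostic rule | $\ell^1$-norm at most $M$, with $M>3$ | $\exp(\Theta(1/\epsilon))$ | 2.10 |
| MonoAA(1), $\gamma<1/2$ | unrestricted | $\Theta(\epsilon^{-\sigma})$ | 2.12 |
| MonoAA(1), $\gamma\ge1/2$ | unrestricted | exponent $\sigma\log(1-\gamma)/\log\gamma$ | 2.12 |

The main tool is Theorem 2.5. It realizes a prescribed residual history by pure AA on a smooth convex function, with bounded coefficients, while the iterates escape exponentially fast. The steps are almost orthogonal to the current residuals, so the test does not register their growth. If a rejection then occurs, the KM iteration has to start very far from its target.

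Prescribing residual norms is an idea of Greenbaum, Pták and Strakoš [7] for GMRES. The passage from data to a convex function follows Rockafellar [13] and Taylor et al. [14]. Slow rotations are a standard worst case for averaged iterations; see, e.g., [8].

The paper is arranged as follows. Section 2 recalls the algorithm. Subsection 2.1 constructs the escaping iterates, and subsection 2.2 makes the fallback iteration stagnate. Subsections 2.3 and 2.4 prove the complexity bounds. Section 3 gives the example with unbounded complexity.

## 2 Complexity of the Global Anderson Acceleration Algorithm

**Algorithm 1** (GlobAA($m$) [3]). Choose $u_0$ and $\lambda\in(0,1)$, and set $\kappa=0$. For $k=0,1,\dots$:

1. Set $m_k=\min\{m,k-\kappa\}$ and $W_k=\max_{k-m_k\le j\le k}r_j$. Choose $\gamma_k\in(0,1)$.
2. Compute $u_{\rm AA}^{k+1}$ from (1.1).
3. If
$$\|F(u_{\rm AA}^{k+1})\|\le\gamma_kW_k, \tag{AC}$$
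set $u_{k+1}=u_{\rm AA}^{k+1}$ (Anderson step). Otherwise set $u_{k+1}=u_k+\lambda F_k$ and $\kappa=k+1$ (KM step).

The class-agnostic rule of [3] is
$$\gamma_k=1-\max\Big\{\frac1{k+2},\frac{W_k}{2W_0}\Big\}. \tag{2.1}$$
MonoAA($m$) replaces the right-hand side of (AC) by $\gamma r_k$, with a fixed $\gamma\in(0,1)$.

After a KM step, the next candidate is the Picard point $G_k$. As in [3], the candidate is also $G_k$ if $m_k=1$ and $F_k=F_{k-1}$. Apart from this convention, none of our results depends on a choice among minimizers in (1.1).

Let $\mathcal C_2$ be the class of nonexpansive mappings with a fixed point. Let $\mathcal C_1\subset\mathcal C_2$ consist of those of the form $I-\nabla f$, where $f$ is convex and $\nabla f$ is $2$-Lipschitz. Define $N_\sigma(\epsilon,R)$ as the supremum of the first index $k$ with $r_k\le\epsilon r_0$, over all $n$, all $G\in\mathcal C_\sigma$ and all $u_0$ with $\operatorname{dist}(u_0,\operatorname{Fix}G)\le Rr_0$. We write $N_\sigma^M(\epsilon,R)$ when only runs satisfying the following assumption up to that index are counted.

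**Assumption 2.1.** The coefficients satisfy $\sum_j|\alpha_j^k|\le M$ at every iteration.

We need two elementary lemmas. Put $\Lambda=\lambda(1-\lambda)$.

**Lemma 2.2.** *Let $G\in\mathcal C_\sigma$, $u^*\in\operatorname{Fix}G$ and $v_{i+1}=v_i+\lambda F(v_i)$. Then $\|v_i-u^*\|$ and $\|F(v_i)\|$ are nonincreasing. If $\|v_0-u^*\|\le D$ and $\|F(v_i)\|>\varrho$ for all $i<J$, then $J\le1+2\Lambda^{-1}(D/\varrho)^\sigma$.*

*Proof.* The monotonicity and the inequality $\|v_{i+1}-u^*\|^2\le\|v_i-u^*\|^2-\Lambda\|F(v_i)\|^2$ are classical [2, 3]. They settle the case $\sigma=2$.

For $\sigma=1$, the gaps $E_i=f(v_i)-f(u^*)$ satisfy $E_i\le D\|F(v_i)\|$ and $E_{i+1}\le E_i-\Lambda\|F(v_i)\|^2$. Hence $E_i\le D^2/(\Lambda i)$. For $i=\lfloor J/2\rfloor\ge1$ we obtain $i\Lambda\varrho^2\le E_i-E_{2i}\le D^2/(\Lambda i)$. ∎

For a finite convex function $\varphi$, recall that $\operatorname{prox}_\varphi=I-\nabla f$, where the Moreau envelope $f$ is convex with $1$-Lipschitz gradient. The fixed points of $\operatorname{prox}_\varphi$ are the minimizers of $\varphi$ [2].

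**Lemma 2.3.** *Let $(G_k,F_k)$ be a finite or infinite sequence of pairs of vectors, and let $g_i=G_i-G_{i-1}$. Suppose that summable numbers $h_i\ge0$ satisfy*
$$\langle F_j,g_i\rangle\ge h_i\ge\langle F_k,g_i\rangle\qquad\text{for all } j<i\le k. \tag{2.2}$$
*Put $\psi_k=\sum_{i>k}h_i$ and $\ell_k(y)=\psi_k-\langle F_k,y-G_k\rangle$. Then $\ell_j(G_k)\le\psi_k$ for all $j,k$. If a finite convex function $\varphi\ge\ell_k$ satisfies $\varphi(G_k)=\psi_k$, then $\operatorname{prox}_\varphi(G_k-F_k)=G_k$.*

*Proof.* Summing (2.2) over the indices $i$ between $j$ and $k$ gives the first claim. The second holds because $-F_k\in\partial\varphi(G_k)$. ∎

### 2.1 Divergence of the iterates for $m\ge1$

In this subsection the numbers $r_k$ are prescribed. They will turn out to be the residual norms.

**Assumption 2.4.** The sequence $\{r_k\}$ decreases strictly to zero, with $r_0=1$. The differences $d_k=r_k^2-r_{k+1}^2$ and a number $\beta$ satisfy the following conditions:

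- (i) $d_{k+1}/d_k\to\rho^2$ for some $\rho\in(1/2,1]$;
- (ii) $\inf_k d_k/r_k^3>0$;
- (iii) $1<\beta<\rho/(1-\rho)$, with no upper restriction if $\rho=1$.

For example, $r_k=\rho^k$ with $\rho\in(1/2,1)$ satisfies (i) and (ii), and so does $r_k=1/(k+1)$.

**Theorem 2.5.** *Suppose that Assumption 2.4 holds, and let $m\ge1$. There exist $n$, a point $u_0\in\mathbb R^n$, and a convex function $f$ with $1$-Lipschitz gradient and a minimizer, such that pure AA($m$) for $G=I-\nabla f$ has the following properties. The minimizer in (1.1) is always unique, Assumption 2.1 holds with $M=2\beta+1$, and $\|F_k\|=r_k$ for all $k$. Moreover, for some $c>0$ and all large $k$,*
$$\|u_k\|\ge c\beta^k,\qquad \operatorname{dist}(u_k,\operatorname{Fix}G)\ge\frac1{r_k}\sum_{i>k}r_i^2 .$$

*Proof.* We may assume $m\ge2$, because the minimizers constructed below involve only the last two residuals and therefore also serve for $m=1$. Three large parameters $K$, $Q$, $Z$ will be chosen in this order. The positive constants $c,C$ do not depend on them. The proof has five steps.

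**Step 1: A model for the inner products.** Take $\beta_k\in(0,\beta]$ for $k\ge1$, with $\beta_k=\beta$ for $k>k_0$. Put
$$\theta_k=\frac{\beta_k}{1+\beta_k},\qquad \vartheta_k=\frac{\theta_k^2}{1-\theta_k^2},\qquad t_0=1,\qquad t_k=r_k^2-\vartheta_kd_{k-1}.$$
Then $t_0-t_1\ge d_0$ and $t_k-t_{k+1}=(1+\vartheta_{k+1})d_k-\vartheta_kd_{k-1}$ for $k\ge1$. Since $\beta/(1+\beta)<\rho$, we can choose $k_0$ large and then $\beta_1,\dots,\beta_{k_0}$ small so that $t_k-t_{k+1}\ge cd_k$ for all $k$. As $t_k\to0$, this gives $cr_k^2\le t_k\le r_k^2$. Also,
$$r_k^2=\theta_k^2r_{k-1}^2+(1-\theta_k^2)t_k, \tag{2.3}$$
so $r_k\ge r_{k-1}/2$ for $k>k_0$.

In $L^2(0,1)$, let $P_k$ be the indicator function of $(0,t_k)$, and define
$$\hat F_0=P_0,\qquad \hat F_k=\theta_k\hat F_{k-1}+(1-\theta_k)P_k .$$
These functions are linearly independent, and $1\ge\hat F_{k-1}\ge\hat F_k\ge P_k$ pointwise. Hence $\langle P_k,\hat F_j\rangle=t_k=\|P_k\|^2$ for $j\le k$. By (2.3), it follows that $\|\hat F_k\|=r_k$. It also follows that
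$$P_k=(1+\beta_k)\hat F_k-\beta_k\hat F_{k-1} \tag{2.4}$$
is the point of least norm in the affine hull of any window $\hat F_j,\dots,\hat F_k$ with $j<k$.

For $k>k_0+m$, let $\Gamma_k$ be the Gram matrix of $\hat F_{k-m},\dots,\hat F_k$, and write $|v|_k=(v^\top\Gamma_k^{-1}v)^{1/2}$. Consider the functions
$$\hat F_{k-m}-P_{k-m+1},\qquad P_i-P_{i+1}\quad(k-m<i<k),\qquad P_k .$$
They have disjoint supports and squared norms at least $cd_k$. By (2.4), they arise from the window through a fixed invertible matrix. Thus $\Gamma_k\succeq cd_kI$. Since $\min\{\alpha^\top\Gamma_k\alpha:\mathbf 1^\top\alpha=1\}=t_k$, we obtain
$$|v|_k\le C\|v\|/\sqrt{d_k},\qquad |\mathbf 1|_k=t_k^{-1/2}\le C/r_k . \tag{2.5}$$

Finally, put $\mu_k=\int_0^1\hat F_k\ge r_k^2$ and $T_k=\sum_{i\ge k}r_i^2$. We have $\mu_k=\theta_k\mu_{k-1}+(1-\theta_k)t_k$, $\lim\theta_k<\rho$ and $t_k/\sqrt{d_k}\le C\sqrt{r_k}$. Also $r_i^2\le Cd_i/r_i\le C(r_i-r_{i+1})$. Therefore
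$$\mu_k/\sqrt{d_k}\to0,\qquad T_k\le Cr_k . \tag{2.6}$$

**Step 2: The first $K+1$ residuals.** Let $K>k_0+m+1$ and $n=K+2$. Choose $F_0,\dots,F_K\in\mathbb R^n$ with the same Gram matrix as $\hat F_0,\dots,\hat F_K$. For these and all later residuals, set
$$u_0=0,\qquad G_k=u_k+F_k,\qquad u_1=G_0,\qquad u_{k+1}=G_k+\beta_kg_k\quad(k\ge1), \tag{2.7}$$
where $g_k=G_k-G_{k-1}$ and $g_0=0$. Then $g_1=F_1$ and $g_{k+1}=\beta_kg_k+F_{k+1}$. In particular,
$$g_k=\beta^{k-i}g_i+\sum_{l=i+1}^k\beta^{k-l}F_l\qquad(k_0<i\le k). \tag{2.8}$$

For $1\le i\le K$, the vector $g_i$ is a positive combination of $F_1,\dots,F_i$. The weight of $F_1$ is at least $c\beta^i$, and the total weight is at most $C\beta^i$. By the pointwise ordering in Step 1, $\langle F_j,g_i\rangle$ is nonincreasing in $j\in\{0,\dots,K\}$, and
$$c\beta^ir_j^2\le\langle F_j,g_i\rangle\le C\beta^i\mu_j\qquad(0\le j\le K,\ 1\le i\le K). \tag{2.9}$$

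Put $b=1/(\beta-1)$ and $H=1+(\beta+1)b^2$, so that $H-b\ge1$ and $\beta(H-b)\ge H+b$. For a point $u^*$, define
$$q_k=u^*-G_k+\beta b\,g_k .$$
Then $q_k=q_{k-1}+bF_k$ for $k>k_0+1$. Given $Q\ge b$, choose the component of $u^*$ in $\operatorname{span}\{F_0,\dots,F_K\}$ so that $\langle F_k,q_k\rangle=QT_k$ for $k\le K$. Let its component orthogonal to this span have length $Z$.

**Step 3: Continuation in the same dimension.** For $k>K$, we choose $F_k\in\mathbb R^n$ inductively so that $F_{k-m},\dots,F_k$ have Gram matrix $\Gamma_k$ and
$$\langle F_k,g_k\rangle=Hr_k^2,\qquad\langle F_k,q_k\rangle=QT_k . \tag{2.10}$$
Equivalently, we prescribe
$$\langle F_k,g_{k-1}\rangle=(H-1)r_k^2/\beta,\qquad \langle F_k,q_{k-1}\rangle=QT_k-br_k^2 .$$
Since $n\ge m+3$, such a vector exists if the prescribed Gram matrix of $F_{k-m},\dots,F_k,g_{k-1},q_{k-1}$ is positive semidefinite.

For $K<l<k$, the conditions (2.10) imply
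$$\|g_l\|\ge\beta\|g_{l-1}\|,\qquad\|q_l\|\ge\|q_{l-1}\|,\qquad \langle g_l,q_l\rangle=\beta\langle g_{l-1},q_{l-1}\rangle+b(H-1)r_l^2+QT_l .$$
Together with (2.9), this yields
$$\|g_{k-1}\|\ge c\beta^k,\qquad\|q_{k-1}\|\ge Z,\qquad|\langle g_{k-1},q_{k-1}\rangle|\le C'\beta^k, \tag{2.11}$$
where $C'$ depends on $K$ and $Q$ but not on $Z$.

Let $v$ and $w$ list the prescribed inner products of $F_{k-m},\dots,F_k$ with $g_{k-1}$ and $q_{k-1}$, respectively. For $k-m\le j<k$, apply (2.8) starting from the index $\max\{j,K\}$, and use (2.9) or (2.10). This gives $|\langle F_j,g_{k-1}\rangle|\le C\beta^k\mu_j$, and so $\|v\|\le C\beta^k\mu_k$. Similarly, the recursion for $q_l$ gives $\|w-QT_k\mathbf 1\|\le C(Q+1)r_k^2$. By (2.5) and (2.6),
$$\frac{|v|_k}{\|g_{k-1}\|}\le\frac{C\mu_k}{\sqrt{d_k}},\qquad \frac{|w|_k}{\|q_{k-1}\|}\le\frac{C(Q+1)}{Z}.$$

The first ratio is at most $1/2$ for all $k>K$ if $K$ is large. If $Z$ is then large, the second ratio is at most $1/2$, and the cosine between $g_{k-1}$ and $q_{k-1}$ is at most $1/2$ in absolute value. After these two vectors are normalized, their Gram matrix is $\succeq I/2$. The matrix subtracted from it in the Schur complement of $\Gamma_k$ is positive semidefinite with trace at most $1/2$. The Schur complement is thus positive semidefinite, and $F_k$ exists.

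**Step 4: Verification of (2.2).** Put $h_i=\langle F_i,g_i\rangle$ for $1\le i\le K$, and $h_i=(H+b)r_i^2$ for $i>K$. If all indices involved are at most $K$, the inequalities follow from Step 2.

Let $i>K$ and $j<i$, and set $j'=\max\{j,K\}$. For large $K$, (2.9) and (2.10) give $\langle F_j,g_{j'}\rangle\ge Hr_j^2$. By (2.8),
$$\langle F_j,g_i\rangle\ge\beta^{i-j'}(H-b)r_j^2\ge(H+b)r_j^2\ge h_i . \tag{2.12}$$

Next, let $k>K$ and $i\le k$. Fix $i_0>k_0$, independently of $K$, such that the lower constant in (2.9) satisfies $c\beta^{i_0}\ge H+b$. If $i\ge i_0$, then (2.8) and (2.10) give
$$\langle F_k,g_i\rangle\le\beta^{i-k}Hr_k^2+br_i^2\le(H+b)r_i^2\le h_i .$$
If $i<i_0$, then $\langle F_k,g_i\rangle\le r_K\|g_i\|\le h_i$ for large $K$, since $\|g_i\|$ and $h_i>0$ do not depend on $K$.

**Step 5: The convex function.** Let $\psi_k$ and $\ell_k$ be as in Lemma 2.3. Then
$$\ell_k(u^*)=\psi_k+\beta b\langle F_k,g_k\rangle-QT_k .$$
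The sum of the first two terms is at most $T_k$ times a constant independent of $Q$ and $Z$. We choose $Q$ so large that $\ell_k(u^*)\le0$ for all $k$.

The function $\varphi=\max\{0,\sup_k\ell_k\}$ is then finite and convex, and $u^*$ minimizes it. By Lemma 2.3, $G=\operatorname{prox}_\varphi$ maps $u_k$ to $G_k$. By (2.4), the recursion (2.7) is pure AA($m$) for $G$, with unique coefficients $-\beta_k$ and $1+\beta_k$.

Since $G_k=u^*-q_k+\beta bg_k$ and $\|q_k\|=O(k)$, (2.11) gives $\|u_k\|\ge c\beta^k$ for large $k$. Every $z\in\operatorname{Fix}G$ satisfies $\ell_k(z)\le0$. Hence $\|u_k-z\|\ge\|G_k-z\|\ge\psi_k/r_k$, and $\psi_k\ge\sum_{i>k}r_i^2$ for $k\ge K$. ∎

**Corollary 2.6.** *Let $m\ge1$ and $M>3$. There exist $G\in\mathcal C_1$ and $u_0$ for which GlobAA($m$) with rule (2.1) accepts every step and satisfies Assumption 2.1, whereas $\|u_k\|\to\infty$ and*
$$\liminf_{k\to\infty}\operatorname{dist}(u_k,\operatorname{Fix}G)\ge2(m+1)r_0 .$$

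*Proof.* Take $\beta=(M-1)/2$ and
$$r_k=1/z_k,\qquad z_k=1+\frac{k}{2(m+1)}+(m+1)\sqrt k . \tag{2.13}$$
Assumption 2.4 holds with $\rho=1$, and $r_k^{-1}\sum_{i>k}r_i^2\to2(m+1)$. It remains to check (AC).

For $k\le m$, we have $\gamma_kW_k=1/2\ge r_{k+1}$. For $k>m$, put $z=z_{k-m}$. Then (AC) is equivalent to
$$z_{k+1}-z\ge\max\Big\{\frac z{k+1},\ \frac12+\frac1{4z-2}\Big\}.$$
The left-hand side is at least $\frac12+\frac{m+1}{\sqrt{k+1}}$. This bounds the first term because $z\le1+k/4+(m+1)\sqrt k$ and $k\ge2$. It bounds the second because $4z-2\ge4(m+1)\sqrt{k-m}\ge\sqrt{k+1}$. ∎

**Remark 2.7.** With $r_k=\rho^k$, Theorem 2.5 shows that even $q$-linear convergence of the residuals, combined with bounded coefficients, does not make the iterates bounded. In particular, the step bound $\|u_{k+1}-u_k\|\le Cr_k$ used in [5, 15, 17] cannot be replaced by Assumption 2.1.

### 2.2 Stagnation of the fallback iteration

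We now alter the mapping near a distant iterate $u_L$. We identify $u\in\mathbb R^n$ with $(u,0)\in\mathbb R^n\times\mathbb C$. Asymptotic notation in this subsection refers to $L\to\infty$, and constants may depend on the mapping of Theorem 2.5.

**Lemma 2.8.** *Let $G$, $u_k$ and $u^*$ be as in the proof of Theorem 2.5, and let $\sigma\in\{1,2\}$. For every large $L$ and every $\delta\in[r_L,r_{L-1-m}]$, there is $\tilde G\in\mathcal C_\sigma$ on $\mathbb R^n\times\mathbb C$, with residual $\tilde F$ and fixed point $u^*$, having the following properties.*

- *(i) $\tilde G(u_j)=G_j$ for $j<L$, and $\|\tilde F(u_L)\|=\delta$.*
- *(ii) For the window $u_{L-m},\dots,u_L$, the minimizer in (1.1) is unique and has $\ell^1$-norm at most $2\beta+1$. The candidate has residual norm $\delta$ if $\sigma=1$, and $(1+o(1))\delta$ if $\sigma=2$.*
- *(iii) The KM iterates $v_i$ of $\tilde G$ starting from $v_0=u_L$ satisfy*
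$$\|\tilde F(\tilde G(v_i))\|\ge(1-r_L/3)\|\tilde F(v_i)\|\qquad\text{for all } i .$$
*For $i\le c(\beta^L/r_L)^\sigma$, we have $\|\tilde F(v_i)\|=\delta$ if $\sigma=1$, and $\|\tilde F(v_i)\|\ge c\delta$ if $\sigma=2$.*

*Proof.* Put $g=g_{L-1}$, $X=\|g\|\ge c\beta^L$, $e=g/X$ and $x(u)=\langle e,u-G_{L-1}\rangle$. Note that $u_L=G_{L-1}+\beta g$ and $\delta=O(r_L)$.

**Step 1: The mapping.** Let $F^\circ=\operatorname{prox}_{\varphi_L}-I$, where $\varphi_L=\max\{\psi_{L-1},\ell_0,\dots,\ell_{L-1}\}$. Then $F^\circ(u_j)=F_j$ for $j<L$, and $F^\circ(u^*)=0$. By (2.10) and (2.12), $\langle F_j,g\rangle\ge r_j^2$ for $j<L$. Hence $\ell_j\le\psi_{L-1}$ for all $j<L$, and so $F^\circ=0$, on the set
$$\mathcal T=\{G_{L-1}+\tau g+z:\ \tau\ge1/20,\ \|z\|\le r_L/20\}.$$

For $\sigma=1$, set $\eta=A=0$. For $\sigma=2$, set
$$\eta=\frac1{10\sqrt\beta},\qquad\omega=\frac{\delta}{10\beta X},\qquad A=\mathrm i\omega-4\omega^2 .$$
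With $\delta'=\delta/\sqrt{1+\eta^2}$, define
$$s(u,y)=\min\Big\{\delta',\ \frac{r_L}8\Big(x(u)-\eta\operatorname{Re}y-\frac X{10}\Big)_+\Big\},$$
$$\Phi(u,y)=(-se,\ \eta s+Ay),\qquad \tilde F(u,y)=(F^\circ(u),0)+\Phi(u,y).$$

The field $(se,-\eta s)$ is the gradient of a convex function and is $r_L/4$-Lipschitz. This proves $\tilde G=I+\tilde F\in\mathcal C_1$ when $\sigma=1$, once we know that $u^*$ is fixed.

For $\sigma=2$, the operators $-F^\circ$, $(se,-\eta s)$ and $-A$ are cocoercive with constants $1$, $2$ and $2$, respectively. Reciprocals of cocoercivity constants add under sums, by the Cauchy–Schwarz inequality. Thus $-\tilde F$ is $1/2$-cocoercive, which means that $\tilde G$ is nonexpansive.

By (2.8), $\langle e,g_i\rangle\ge-C$ for $1\le i<L$. Consequently, $x(u_j)$ for $j<L$ and $x(u^*)$ are at most $CL<X/10$, and $\Phi$ vanishes at these points. Since $\tilde F(u_L)=(-\delta'e,\eta\delta')$, this proves (i).

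**Step 2: The next candidate.** Write $\tilde F(u_L)=\sum_{j=L-m}^{L-1}\xi_jF_j+F^\perp$, with $F^\perp$ orthogonal to these $F_j$. By (2.8) and (2.10), we have $|\langle F_j,\tilde F(u_L)\rangle|\le C\delta r_L^2/X$ for these $j$. Their Gram matrix is $\succeq cr_L^3I$. Therefore $\xi=O(1/X)$ and $\|F^\perp\|=(1+o(1))\delta$. In particular, the minimizer in (1.1) is unique.

Let $\pi=\sum_j\alpha_j^\circ F_j$ be the point of least norm in the affine hull of $F_{L-m},\dots,F_{L-1}$. For a fixed last coefficient $\alpha_L$, the minimum squared objective in (1.1) is
$$\Big(1-\alpha_L+\alpha_L\sum_j\xi_j\Big)^2\|\pi\|^2+\alpha_L^2\|F^\perp\|^2 .$$
It is attained at $\alpha_j=(1-\alpha_L+\alpha_L\sum_l\xi_l)\alpha_j^\circ-\alpha_L\xi_j$. Thus
$$\alpha=((1-a)\alpha^\circ,\ a)+o(1),\qquad a=\frac{\|\pi\|^2}{\|\pi\|^2+\delta^2}.$$
Since $\|\pi\|^2\ge t_{L-1}\ge cr_L^2$, the number $a$ is bounded away from zero. Hence $\|\alpha\|_1\le2\beta+1-2\beta a+o(1)\le2\beta+1$.

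If $m\ge2$, then $\sum_j\alpha_j^\circ G_j=u_L$. If $m=1$, this sum is $G_{L-1}$, and $a\ge1/5$ because $\delta\le2r_{L-1}$. By (2.8), each $G_j$ in the window equals $G_{L-1}+O(1)g+O(r_L)$. In both cases the candidate therefore has the form $(G_{L-1}+\tau g+z,\ y)$, with $\tau\ge1/5$, $z=o(r_L)$ and $y=O(\delta)$. At this point $F^\circ=0$ and $s=\delta'$, so its residual is $\tilde F(u_L)+(0,Ay)$. This proves (ii).

**Step 3: The KM iterates.** As long as $x_i\ge X/20$, we have $v_i=(G_{L-1}+x_ie,\ y_i)$, where $x_0=\beta X$, $y_0=0$ and
$$x_{i+1}=x_i-\lambda s(v_i),\qquad y_{i+1}=\zeta y_i+\eta(x_i-x_{i+1}),\qquad\zeta=1+\lambda A .$$
Since $|\zeta|\le1$, we get $\eta|y_i|\le\eta^2\beta X\le0.01X$. Hence $s(v_i)=0$ if $x_i\le0.09X$, and $s(v_i)=\delta'$ if $x_i\ge0.12X$.

By induction, $x_i\ge0.09X-\delta$ for all $i$. Both $v_i$ and $\tilde G(v_i)$ thus lie in $\mathcal T\times\mathbb C$. On this set $\tilde F=\Phi$ has Lipschitz constant at most $r_L/4+|A|\le r_L/3$. This gives the first claim in (iii).

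Let $J$ be the first index with $x_J<0.12X$. Then
$$\frac{0.88\beta X}{\lambda\delta'}\le J\le\frac{\beta X}{\lambda\delta'}+1,$$
which proves the second claim for $\sigma=1$.

For $\sigma=2$, we have $J|\zeta-1|\le1/4$. Thus $\operatorname{Re}\zeta^i\ge3/4$ for $i\le J$, and $|y_J|\ge0.66\eta X$. After index $J$, the total decrease of $x_i$ is at most $0.04X$. Since $|\zeta|^2\ge1-8\omega^2$, at the index $i=J+\lfloor1/(16\omega^2)\rfloor$ we obtain
$$|y_i|\ge(0.66|\zeta|^{i-J}-0.04)\eta X\ge0.4\eta X .$$
At this index, $\|\tilde F(v_i)\|\ge|Ay_i|/\sqrt{1+\eta^2}\ge c\delta$. By Lemma 2.2, the same bound holds at all earlier indices. Finally, $\omega^{-2}\ge c(\beta^L/r_L)^2$. ∎

### 2.3 Complexity under bounded coefficients

We first count the Anderson steps. The argument refines the proof of residual convergence in [3].

**Lemma 2.9.** *Suppose that GlobAA($m$) is applied to $G\in\mathcal C_2$ and that $r_j>\epsilon r_0$ for all $j<N$. Let $\nu$ be the number of Anderson steps among the first $N$ iterations. Then $\nu\le2(m+1)/\epsilon$ under rule (2.1), and*
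$$\nu\le(m+1)\Big(1+\frac{\log(1/\epsilon)}{\log(1/\gamma)}\Big)\qquad\text{if }\gamma_k\equiv\gamma .$$

*Proof.* In the two cases, put $\chi(w)=w(1-w/(2r_0))$ and $\chi(w)=\gamma w$, respectively. Both functions increase on $[0,r_0]$, and $\gamma_kW_k\le\chi(W_k)$. KM steps do not increase the residual, so $W_k$ is nonincreasing.

If step $k$ is accepted, induction gives $r_j\le\chi(W_k)$ for all $j>k$. Hence $W_{k+m+1}\le\chi(W_k)$. At the Anderson step numbered $1+l(m+1)$, the ratio $W_k/r_0$ is therefore at most $(1+l/2)^{-1}$ in the first case and at most $\gamma^l$ in the second. This ratio exceeds $\epsilon$ when $k<N$. ∎

**Theorem 2.10.** *Let $m\ge1$, $M>3$, $B=(M-1)/2$ and $\sigma\in\{1,2\}$. For all sufficiently large $R$, GlobAA($m$) satisfies the following bounds.*

*(i) Under rule (2.1),*
$$2(m+1)\log B\le\liminf_{\epsilon\to0}\epsilon\log N_\sigma^M(\epsilon,R)\le\limsup_{\epsilon\to0}\epsilon\log N_\sigma^M(\epsilon,R)\le2\sigma(m+1)\log(B+1).$$

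*(ii) Suppose that $\gamma_k\equiv\gamma$ and $B<\rho/(1-\rho)$, where $\rho=\gamma^{1/(m+1)}$. Then the lower and upper limits of $\log N_\sigma^M(\epsilon,R)/\log(1/\epsilon)$ lie between*
$$\sigma\Big(1+\frac{(m+1)\log B}{\log(1/\gamma)}\Big)\qquad\text{and}\qquad\sigma\Big(1+\frac{(m+1)\log(B+1)}{\log(1/\gamma)}\Big).$$

*The lower bounds hold in a dimension independent of $\epsilon$.*

*Proof.* **Step 1: Upper bounds.** Let $N$ and $\nu$ be as in Lemma 2.9, and let $u^*$ be the fixed point nearest to $u_0$. Let $\Delta_k$ be the diameter of the set of points $G_j$ in the $k$-th window.

By Assumption 2.1, the candidate equals $P+B'(P-P')$, where $P,P'$ lie in the convex hull of this set and $0\le B'\le B$. An Anderson step therefore gives
$$\Delta_{k+1}\le(B+1)\Delta_k+r_0,\qquad\|u_{k+1}-u^*\|\le\max_{j\le k}\|u_j-u^*\|+B\Delta_k .$$
A KM step resets the diameter to zero and does not increase the distance. Thus $B\Delta_k\le(B+1)^\nu r_0$, and all iterates up to $u_N$ lie within $(R+\nu(B+1)^\nu)r_0$ of $u^*$.

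There are at most $\nu+1$ blocks of consecutive KM steps. Lemma 2.2 yields
$$N\le\nu+(\nu+1)\Big[1+\frac2\Lambda\Big(\frac{R+\nu(B+1)^\nu}{\epsilon}\Big)^\sigma\Big]. \tag{2.14}$$
Both upper bounds follow from Lemma 2.9.

**Step 2: The lower bound in (i).** Since $\mathcal C_1\subset\mathcal C_2$, it suffices to take $\sigma=1$. Use the sequence (2.13) with $\beta=B$, and let $R\ge\|u^*\|$. Let $L$ be the largest index with $r_L>\epsilon$, so that $L\sim2(m+1)/\epsilon$.

Put $w=r_{L-1-m}$. For small $\epsilon$ we have $w/2>1/(L+1)$, so the threshold in (AC) at step $L-1$ is $\chi(w)$. Apply Lemma 2.8 with $\delta=\chi(w)\in[r_L,w]$. The first $L$ steps are accepted.

At step $L$, we have $W_L=\max\{r_{L-m},\delta\}<w$. Hence $\gamma_LW_L\le\chi(W_L)<\delta$, and the candidate is rejected. From then on, as long as the residual exceeds $\epsilon$, we have $1-\gamma_k>\epsilon/2>r_L/3$. Every Picard candidate is thus rejected by Lemma 2.8(iii).

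Assumption 2.1 therefore holds until the tolerance is met. The residual stays equal to $\delta>\epsilon$ for at least $cB^L$ iterations.

**Step 3: The lower bound in (ii).** Take $r_0=1$, $r_k=\gamma\rho^{k-1}$ for $k\ge1$, $\beta=B$ and $\delta=r_L$. The first $L$ steps pass (AC). The threshold at step $L$ is $\gamma r_{L-m}=\rho\delta$, so this step is rejected for large $L$. All later steps are rejected because $r_L/3<1-\gamma$.

Choose the largest $L$ for which the residual bound $c\delta$ of Lemma 2.8(iii) exceeds $\epsilon$. Then $L=(m+1)\log(1/\epsilon)/\log(1/\gamma)+O(1)$, and the run takes at least $c(B^L/\epsilon)^\sigma$ iterations. ∎

**Remark 2.11.** For $\sigma=1$, the ratio of the two constants in (i) tends to one as $M\to\infty$. For the value $\gamma=1-10^{-5}$ used in an experiment of [3], and $M=5$, the exponent in (ii) exceeds $10^5$ for every $m$.

The regularized subproblem that is also tested in [3] behaves differently. With regularization parameter $\eta$, it gives $\|u_{\rm AA}^{k+1}-u_k\|\le(1+2/\eta)r_k$ [5, Lemma 4.2]. Under rule (2.1), the proof of Lemma 2.9 bounds the sum of $r_k/r_0$ over the Anderson steps by $O(\log(1/\epsilon))$. The term $\nu(B+1)^\nu$ in (2.14) can then be replaced by $O(\log(1/\epsilon))$, and the complexity is polynomial in $1/\epsilon$.

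### 2.4 The exact exponent for $m=1$ with a monotone test

No assumption on the coefficients is made in this subsection.

**Theorem 2.12.** *Let $\gamma\in(0,1)$, $\sigma\in\{1,2\}$ and $p=\max\{1,\log(1-\gamma)/\log\gamma\}$. MonoAA(1) has the following properties.*

- *(i) For every $R$, we have $N_\sigma(\epsilon,R)=O(\epsilon^{-\sigma p})$ if $\gamma\ne1/2$. If $\gamma=1/2$, then $N_\sigma(\epsilon,R)=O(\epsilon^{-\sigma}\log^\sigma(1/\epsilon))$.*
- *(ii) We have $N_\sigma(\epsilon,2)\ge c\epsilon^{-\sigma}$ for small $\epsilon$. For every $p'<p$, there is $R$ such that $N_\sigma(\epsilon,R)\ge c\epsilon^{-\sigma p'}$ for small $\epsilon$.*
- *(iii) If $\gamma<1/2$, the iterates converge to a fixed point for every $G\in\mathcal C_2$ and every $u_0$. If $\gamma>1/2$, there are $G\in\mathcal C_1$ and $u_0$ with $\|u_k\|\to\infty$.*

*Proof.* Put $\bar\beta=\gamma/(1-\gamma)$.

**Step 1: The distance to a fixed point.** The residuals are nonincreasing, and after $i$ Anderson steps they are at most $\gamma^ir_0$. If $m_k=1$, then step $k-1$ was accepted. The candidate is then $G_k+\beta_k(G_k-G_{k-1})$, with
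$$|\beta_k|\le\frac{r_k}{\|F_k-F_{k-1}\|}\le\frac{r_k}{r_{k-1}-r_k}\le\bar\beta .$$

Let $a_i$ be the value of $\|G_{k+1}-G_k\|$ at the $i$-th Anderson step, and let $a_0=0$. Whether $m_k$ is $0$ or $1$, we have $a_i\le\bar\beta a_{i-1}+\gamma^ir_0$. This step increases the distance to any fixed point by at most $\bar\beta a_{i-1}$. The total increase over $\nu$ Anderson steps is therefore at most
$$\sum_{i=1}^\nu\bar\beta a_{i-1}\le r_0\frac{\gamma}{1-\gamma}\sum_{l=1}^\nu\bar\beta^{\,l}. \tag{2.15}$$

**Step 2: Proof of (i).** Suppose that $r_j>\epsilon r_0$ for $j<N$, and that $\nu$ of these steps are accepted. Then $\gamma^{\nu-1}>\epsilon$. By (2.15), the iterates stay within $Dr_0$ of a fixed point, where
$$D=\begin{cases}O(1),&\gamma<1/2,\\ O(\log(1/\epsilon)),&\gamma=1/2,\\ O(\bar\beta^{\,\nu})=O(\epsilon^{1-p}),&\gamma>1/2.\end{cases}$$
In the block of KM steps preceded by exactly $i$ Anderson steps, all residuals exceed $\epsilon r_0\gamma^{i+1-\nu}$. Applying Lemma 2.2 to each block and summing a geometric series gives $N\le2\nu+1+C(D/\epsilon)^\sigma$.

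**Step 3: Proof of (ii).** On $\mathbb R\times\mathbb C$, take $G(x,y)=(0,(1+A)y)$ and $u_0=(1,1)$. Here $\omega=4\epsilon$, with $A=-\omega$ for $\sigma=1$ and $A=\mathrm i\omega-4\omega^2$ for $\sigma=2$.

For small $\epsilon$, step $0$ is accepted and leads to the subspace $x=0$, on which $F$ is $|A|$-Lipschitz. Every later candidate lies in this subspace, within $2r_k$ of $u_k$, and is therefore rejected. Thus $r_k=|A|\,|1+A|\,|1+\lambda A|^{k-1}>\epsilon r_0$ for $1\le k\le c\epsilon^{-\sigma}$. This proves the first claim, and the second when $\gamma\le1/2$.

For $\gamma>1/2$, apply Theorem 2.5 with $r_k=\gamma^k$ and $1<\beta<\bar\beta$, and then Lemma 2.8 with $\delta=r_L$. The first $L$ steps are accepted and all later ones are rejected. Choosing $L$ as in Step 3 of Theorem 2.10 gives
$$N_\sigma(\epsilon,R)\ge c(\beta/\gamma)^{\sigma L}\ge c\,\epsilon^{-\sigma(1+\log\beta/\log(1/\gamma))}.$$
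The exponent tends to $\sigma p$ as $\beta\uparrow\bar\beta$.

**Step 4: Proof of (iii).** If $\gamma<1/2$, the sums in (2.15) are bounded. Hence $\|u_k-u^*\|$ converges for every fixed point $u^*$. By (i), $r_k\to0$, so every cluster point is a fixed point. It follows that the whole sequence converges.

If $\gamma>1/2$, the orbit of Theorem 2.5 with $r_k=\gamma^k$ passes every test and tends to infinity. ∎

## 3 An example with unbounded complexity

The finite bound in Theorem 2.12 requires both memory one and a monotone test.

**Theorem 3.1.** *Let $\gamma\in(0,1)$. Consider GlobAA($m$), $m\ge1$, with any strategy that guarantees $\gamma_0,\gamma_1,\gamma_2\ge\gamma$, or MonoAA($m$), $m\ge2$. Then $N_1(\epsilon,4)=\infty$ for all sufficiently small $\epsilon$, already in dimension three.*

Rule (2.1) satisfies the hypothesis with $\gamma=1/2$.

*Proof.* Put $a_1=\gamma/2$ and $a_2=\gamma a_1/2$. Let $a_3=a_1$ for GlobAA and $a_3=a_2$ for MonoAA. For small $\eta>0$, and a number $\delta\in(0,1]$ specified below, define
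$$F_0=(1,a_2,0),\quad F_1=(a_1,a_2,0),\quad F_2=(1-\eta)(a_3,a_2,0),\quad F_3=-\frac{\delta}{\sqrt2}(1,0,1).$$
Starting from $u_0=0$, formula (1.1) with these residuals gives
$$u_1=G_0,\qquad u_2=G_1+\frac{a_1}{1-a_1}F_1,\qquad u_3=G_2+\Big(\frac1\eta-1\Big)D_\eta,$$
where $D_\eta=\frac{a_3}{1-a_1}F_1+F_2$. To obtain $u_3$, use
$$F_2=(1-\eta)\big((1+\mu)F_1-\mu F_0\big),\qquad\mu=\frac{a_1-a_3}{1-a_1}.$$
This identity shows that zero is an affine combination of the residuals in the window. The combination is unique, and it involves only $F_1$ and $F_2$ when $a_3=a_1$. Steps $0$ and $1$ pass the respective test.

We have $F_0\ge F_1\ge F_2\ge0$ and $g_1,g_2\ge0$ componentwise. Thus Lemma 2.3 applies to the indices $0,1,2$ with $h_i=\langle F_i,g_i\rangle$. Put
$$\ell_3(y)=-\langle F_3,y-G_2\rangle,\qquad\varphi=\max\{0,\ell_0,\ell_1,\ell_2,\ell_3\},\qquad G=\operatorname{prox}_\varphi .$$
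Since $\ell_3(G_j)\le0$ for $j\le2$, we have $G(u_j)=G_j$ for these $j$. The point $G_2$ minimizes $\varphi$, and $\|G_2-u_0\|\le4r_0$.

Moreover, $\varphi=\ell_3$ on $G_2+\mathcal K$, where
$$\mathcal K=\{w:\ \langle F_j,w\rangle>0\ \ (j=0,1,2),\ \ \langle F_3,w\rangle<0\}.$$
This open cone is independent of $\eta$ and $\delta$, and it contains $\lim_{\eta\to0}D_\eta$. Hence there is $c_0>0$, independent of $\eta$ and $\delta$, with the following property. For small $\eta$, we have $F=F_3$ on the $c_0/\eta$-neighborhood $U$ of the segment joining $(G_2+u_3)/2$ to $u_3$.

We now choose $\delta$, independently of $\eta$, so that $u_3$ is accepted and a rejection follows.

**Case 1** (GlobAA, $m\ge2$). Take $\delta=r_1\le\gamma W_2$. As long as the window contains $F_1$ and $F_2$, the minimum in (1.1) is zero. The third coordinate then forces total weight zero on the copies of $F_3$, so the candidate is again $u_3$. If no rejection has occurred before $k=m+1$, then $W_{m+1}=\delta$, and this candidate is rejected.

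**Case 2** (GlobAA, $m=1$). Take $\delta=\gamma r_1=\gamma W_2$. For small $\eta$, we have $\|F_3\|\le\|F_2\|$ and $\langle F_2,F_3\rangle<0$. The next candidate thus puts a weight in $[1/2,1]$ on $G_3$, and lies within $\delta$ of the segment. If it is accepted, then $F_4=F_3$. The following candidate is then $G_4$, which is rejected.

**Case 3** (MonoAA, $m\ge2$). Take $\delta\le\gamma a_2/2\le\gamma r_2$. For $m\ge3$, the next candidate is $u_3$, as in Case 1. For $m=2$, the minimum in (1.1) is at most $\delta$. The third coordinate gives $|\alpha_3|\le\sqrt2$, and hence $\|\alpha_1F_1+\alpha_2F_2\|\le3\delta$. Since $F_1$ and $F_2$ are linearly independent uniformly in $\eta\le1/2$, we get $\alpha_1,\alpha_2=O(\delta)$. For small $\delta$, the candidate therefore lies in $U$. In both situations its residual norm is $\delta>\gamma\delta$, and it is rejected.

In every case, a block of KM steps starts within $\delta$ of the segment. While the iterates and their Picard candidates remain in $U$, the residual is constant and all candidates are rejected. This lasts at least $c_0/(\eta\delta)-3$ iterations. Fix $\epsilon$ so that $\epsilon r_0$ is below $r_1$, $r_2$ and $\delta$ for all small $\eta$, and let $\eta\to0$. ∎

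## 4 Conclusion

A residual test makes the residuals of Anderson acceleration tend to zero for nonexpansive mappings, but it preserves neither the rate nor the convergence of the underlying iteration. GlobAA($m$) has no worst-case complexity bound in general. With bounded coefficients and the class-agnostic rule, its complexity is exponential in $1/\epsilon$, and its iterates can diverge on smooth convex problems. For memory one and a monotone test, the complexity exponent is known exactly, and a reduction factor below $1/2$ retains the convergence of the iterates and the complexity order of the KM iteration. These are worst-case statements, and they are consistent with the theorems and experiments of [3].

Three points remain open: the gap between the constants in Theorem 2.10, the range $M\le3$, and the convergence of the iterates of MonoAA(1) at $\gamma=1/2$.
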